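# Perpetual Rotation Is Generic in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenka's HELIX landscape shows that gradient noise can push stochastic gradient descent (SGD) along a valley of minima forever. That landscape was designed for the purpose. We prove that in networks with rotational symmetries, such as attention, perpetual motion is typical. For a softmax attention head with weight decay and almost every sufficiently large training set, SGD with $\sum_t\eta_t^2=\infty$ almost surely converges to no weight at which the head has rank two or more. Near a minimum it rotates the head, at an angular velocity we give in closed form. At a full-rank minimum its limit set is a point, a torus, or a whole rotation group, according to the convergence of $\sum_t\eta_t^2$ and $\sum_t\eta_t^3$. It follows that iterate averaging is inconsistent at the classical learning rate $t^{-1/2}$.

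## Introduction

An attention head uses its query and key matrices $A,B\in\mathbb R^{k\times d}$ only through $A^\top B$. Rotating both by the same element of $O(k)$ changes neither the outputs nor the weight decay. Every minibatch gradient is therefore exactly orthogonal to these rotations, and existing accounts of symmetry in SGD predict either rest or slow diffusion along them. We show that **gradient noise turns the head in a definite direction, and does so on almost every training set**.

Specifically, train one head with squared loss, weight decay and learning rates $\eta_t\propto t^{-a}$. Suppose SGD approaches a local minimum at which the head has full rank. For almost every large enough training set, the limit set of the iterates is almost surely as follows.

| exponent | limit set |
|---|---|
| $1/2<a\le1$ | one point |
| $1/3<a\le1/2$ | a torus of positive dimension, traced by a rigid rotation |
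| $0<a\le1/3$ | a whole copy of $SO(k)$ |

Our starting point is Tenka's *A Perturbative Analysis of Stochastic Gradient Descent*. By re-summing a diagram, Tenka derives an entropic force of order $\eta^2$ and exhibits a landscape on which it has curl. We ask whether the curl occurs in ordinary networks on ordinary data.

There are three difficulties. *First*, the force involves third derivatives at a minimum that we cannot locate. *Second*, the known limit theorems cover only a bounded number of revolutions. *Third*, perturbing a training set moves the minimum, its hessian and its noise together, so it is unclear that the force can be perturbed away from zero.

Symmetry removes the third derivatives. A rotating frame turns the long-time problem into martingale convergence. For the third difficulty, we show that a generic training set can be deformed so that the minimum stays fixed while the hessian and the noise vary separately.

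## Paradigmatic example

### Notation and assumptions, I

A landscape is a distribution over smooth functions $l_x:\mathbb R^p\to\mathbb R$ with mean $l$. On each compact set, each derivative of $l_x$ is bounded uniformly in $x$. SGD is
$$\theta_{t+1}=\theta_t-\eta_t\nabla l_{x_t}(\theta_t)$$
with independent draws $x_t$. This covers one pass over a population, and sampling with replacement from a training set. The rates $\eta_t>0$ are deterministic and nonincreasing. We put $\tau_t=\sum_{t'<t}\eta_{t'}^2$.

A compact group $\mathcal G\subseteq O(p)$, with Lie algebra $\mathfrak g$, leaves every $l_x$ invariant. Hence
$$\langle\nabla l_x(\theta),b\theta\rangle=0\qquad(b\in\mathfrak g).\tag{1}$$

At a critical point $\theta_\star$ of $l$, let $\mathcal O=\mathcal G\theta_\star$ be the orbit and $V=(\mathfrak g\theta_\star)^\perp$ its normal space. Let $H$ be the hessian, $\xi=\nabla l_x(\theta_\star)$ the noise, and $C=\mathbb E\,\xi\xi^\top$. Since $H\mathfrak g\theta_\star=0$ and $\xi\in V$, we regard $H$ and $C$ as operators on $V$. Let $(h_i,e_i)$ be orthonormal eigenpairs of $H$ on $V$.

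**Definition 1.** The point $\theta_\star$ is **nondegenerate** if all $h_i\neq0$, **nonresonant** if $h_i+h_j\ne0$ for all $i,j$, and **stable** if all $h_i>0$. ◇

### SGD turns an autoencoder's features

Let $l_x(U)=\frac12|x-U^\top Ux|^2$, with $U\in\mathbb R^{k\times d}$ and bounded data. The group $O(k)$ acts on the left. Suppose $\mathbb E\,xx^\top=\operatorname{diag}(s_1\ge\dots\ge s_d)$ with $s_k>s_{k+1}$, and start at the minimum $U_\star=[I_k\ \,0]$.

**Corollary 1.** *At constant learning rate $\eta$, the probability that $|U_t-e^{t\eta^2\Omega}U_\star|>\delta$ for some $t\le T$ is $O(T\eta^3/\delta^4)$, for $0<\delta<1$. Here*
$$\Omega_{ij}=\frac12\sum_{a>k}\frac{s_i-s_j}{s_i+s_j-2s_a}\,\mathbb E[x_ix_jx_a^2].$$

For instance, take $k=2$ and the four datapoints $(2,1,\pm1)$ and $\pm(2,-1,0)$. The two features turn by $3\eta^2/8$ radians per step, and they keep time for $o(1/\eta)$ revolutions.

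Intuitively, one datapoint tilts features $i$ and $j$ together, but the two tilts relax at different rates. The feature plane therefore traces small loops with a preferred orientation. Each loop turns the frame within the plane, as a falling cat turns by changing its shape. If the data's law is invariant under sign changes of the coordinates, $\Omega$ vanishes. So symmetric toy data hide the effect.

## Theory of rotation

### Notation and assumptions, II

Let $\mathcal K$ be the stabilizer of $\theta_\star$. Let $\mathfrak m$ be the orthogonal complement of its Lie algebra in $\mathfrak g$, for the Frobenius inner product. The map $b\mapsto b\theta_\star$ is injective on $\mathfrak m$.

**Definition 2.** The antisymmetric bilinear map $F:\mathbb R^p\times\mathbb R^p\to\mathfrak m$ is defined by
$$\langle F(u,u')\theta_\star,b\theta_\star\rangle=\langle u,bu'\rangle\qquad(b\in\mathfrak m).$$
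The **angular velocity** of a nonresonant critical point is
$$\Omega=\frac12\sum_{i,j}\frac{h_i-h_j}{h_i+h_j}\,C_{ij}\,F(e_i,e_j).\tag{2}$$
A stable point is **stirred** if the range of $C$ is $H$-invariant and the values of $F$ on that range span $\mathfrak m$. ◇

Each element of $\mathcal K$ fixes $\xi$ and commutes with $H$, so it commutes with $\Omega$.

**Remark 1.** Tenka's Corollary 1 predicts a velocity whose inner product with $b\theta_\star$ is $-\frac12\eta^2\,\nabla^3l[b\theta_\star,\Sigma]$, where $H\Sigma+\Sigma H=C$. Invariance gives $\nabla^3l[b\theta_\star,\cdot,\cdot]=bH-Hb$, and substitution yields (2). So $\Omega\theta_\star$ is Tenka's force, with the third derivative replaced by a commutator. ◇

### Main results

We first describe the motion.

**Theorem 1.** *Let $\theta_\star$ be nonresonant.*

*(a) If $\Omega\ne0$, $\eta_t\to0$ and $\sum\eta_t^2=\infty$, then almost surely $\theta_t$ does not converge to a point of $\mathcal O$.*

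*Now let $\theta_\star$ be stable, and let $\mathcal A$ be the event $\operatorname{dist}(\theta_t,\mathcal O)\to0$.*

*(b) If $\theta_0=\theta_\star+u_0$ with $u_0\in V$, then, uniformly in $T\le\infty$, $\delta\in(0,1)$ and the schedule,*
$$\mathbb P\Big(\sup_{t\le T}|\theta_t-e^{\tau_t\Omega}\theta_\star|>\delta\Big)=O\Big(\delta^{-4}\Big(|u_0|^4+\sum_{t<T}\eta_t^3\Big)\Big).$$

*(c) If $\sum\eta_t^3<\infty$, then almost surely on $\mathcal A$ there is $g\in\mathcal G$ with $\theta_t-ge^{\tau_t\Omega}\theta_\star\to0$.*

*(d) If $\theta_\star$ is stirred, $\eta_t\to0$ and $\sum\eta_t^3=\infty$, then almost surely on $\mathcal A$ the limit set of $(\theta_t)$ is a connected component of $\mathcal O$.*

We next show that $\Omega\neq0$ is typical. A **network** is a real-valued function $f_\theta(x)$, jointly analytic on a product of Euclidean spaces, with $f_{g\theta}=f_\theta$ for $g\in\mathcal G$. Fix a weight decay $\lambda\ge0$. A training set $z=(x_n,y_n)_{n\le N}$ defines the uniform distribution over
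$$l_n(\theta)=\tfrac12(f_\theta(x_n)-y_n)^2+\tfrac\lambda2|\theta|^2.$$
"Almost every" refers to Lebesgue measure. We assume $N>p^2+3p$ throughout, and we write $\gamma(x)=\nabla_\theta f_\theta(x)$.

**Definition 3.** A weight $\theta$ is **twisted** if $\langle\gamma(x),b\gamma(x')\rangle\ne0$ for some inputs $x,x'$ and some $b\in\mathfrak g$. This property does not depend on the training set. ◇

**Theorem 2.** *For every network and almost every training set, every stable twisted minimum has $\Omega\ne0$.*

For matrix products we can also prove the hypotheses. A **factored network** has weights $\theta=(A_1,B_1,\dots,A_m,B_m,v)$, with $A_i,B_i\in\mathbb R^{k\times d}$ and $2\le k\le d$, and has the form
$$f_\theta(x)=\varphi(W_1,\dots,W_m,v;x),\qquad W_i=A_i^\top B_i,$$
with $\varphi$ analytic. We take $\mathcal G=O(k)^m$. A weight is **identifiable** if the gradients of $\varphi$ in $(W,v)$, as $x$ varies, span the whole $(W,v)$-space.

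**Theorem 3.** *Consider a factored network with $\lambda>0$. For almost every training set:*

*(a) Every identifiable local minimum is stable. It has $\Omega\ne0$ if and only if some $W_i$ has rank at least two. It is stirred if every $W_i$ has rank $k$.*

*(b) Suppose some input has $\gamma(x)=0$ at all weights. Then every identifiable critical point at which some $W_i$ has rank at least two is nonresonant and has $\Omega\ne0$.*

## Consequences of the theory

### Attention heads do not converge

Take at least two tokens $x^1,\dots,x^L\in\mathbb R^d$, let $\lambda>0$, and let
$$f_\theta(x)=\sum_j\operatorname{softmax}_j\big(\langle Ax^L,Bx^j\rangle\big)\,\langle v,x^j\rangle.$$

**Corollary 2.** *For almost every training set, the following hold almost surely, for each initialization and each schedule $\eta_t\downarrow0$.*

*(a) If $\sum\eta_t^2=\infty$, SGD does not converge to any weight with $\operatorname{rank}A^\top B\ge2$.*

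*(b) Suppose SGD approaches the orbit of a local minimum of rank at least two. Its limit set is a point if $\sum\eta_t^2<\infty$. It is a torus of positive dimension if $\sum\eta_t^2=\infty$ and $\sum\eta_t^3<\infty$. It is a copy of $SO(k)$ if $\sum\eta_t^3=\infty$ and the rank is $k$.*

*Moreover, for small $\lambda$ there is a nonempty open set of training sets whose global minima all have rank $k$.*

The motion $\tau\mapsto e^{\tau\Omega}\theta_\star$ is nonconstant and recurrent. No continuous function decreases strictly along it, so descent on an implicit regularizer cannot describe it.

### Averaging damages a trained network

Let $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$ be the averaged iterate (Polyak and Juditsky 1992). Let $\eta_t=c(t+1)^{-a}$.

**Corollary 3.** *Let $\theta_\star$ be stable with $\Omega\ne0$. Almost surely on $\mathcal A$, the average approaches the orbit of*

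- *$(I+c^2\Omega)^{-1}\theta_\star$, if $a=1/2$;*
- *the orthogonal projection of $\theta_\star$ onto $\ker\Omega$, if $1/3<a<1/2$.*

*Both points have smaller norm than $\theta_\star$. So the iterates approach $\mathcal O$ and their average does not.*

For the four-point autoencoder and $1/3<a<1/2$, the iterates' loss tends to the optimum while their average tends to the zero network. For an attention head of rank $k=2$, the averaged query and key matrices tend to zero.

### Some symmetries cannot produce rotation

Suppose the orbit of $\theta$ has maximal dimension, and $\langle u,bu'\rangle=0$ for all $b\in\mathfrak g$ and all $u,u'$ in its normal space $V$. This is the standard condition for a *polar* representation (Dadok 1985). Then SGD started at $\theta\in V$ never leaves the linear subspace $V$, whatever the invariant landscape.

Indeed, points with orbits of maximal dimension are dense in $V$. At each such point, $V$ is orthogonal to the orbit, so by dimension it is the whole normal space. By (1) and continuity, all gradients at points of $V$ lie in $V$. Thus Theorem 2 needs a hypothesis beyond the mere presence of a symmetry.

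## Discussion

### Related work

Noise-driven circulation along minima was found on constructed landscapes: Tenka's HELIX, an example of Damian, Ma, and Lee (2021), and the "$k$-phase motor" of Li, Wang, and Arora (2022). Building on Katzenberger (1991), the last paper proves a general limit theorem for $O(\eta^{-2})$ steps, whose drift specializes to (2). Theorem 1 reaches $o(\eta^{-3})$ steps at constant rates, and infinite time at decreasing rates. To our knowledge, Theorems 2 and 3 are the first to establish circulation for generic data. In the other direction, Dereich and Kassing (2021) prove that bounded SGD converges on analytic losses when $2/3<a\le1$.

Work on symmetry has concentrated on conserved quantities and their equilibria (Kunin et al. 2021a; Ziyin et al. 2024). Ziyin, Xu, and Chuang (2025) and Arditi et al. (2026) model SGD by an entropic loss built from squared gradient norms. That loss is constant on our orbits, so it cannot detect the rotation. Pashakhanloo and Koulakov (2023) and Qin et al. (2023) model representational drift as diffusion along a symmetry orbit. Theorem 1 shows that a nonzero $\Omega$ acts on a shorter timescale than such diffusion. Chaudhari and Soatto (2018) and Kunin et al. (2021b) study the probability currents near a minimum, which here drive the rotation.

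Several ideas come from elsewhere. Up to normalization, $F$ is the curvature that governs deformable bodies with zero angular momentum (Guichardet 1984; Shapere and Wilczek 1989; Montgomery 1993). Circulation under anisotropic noise is the Brownian gyrator (Filliger and Reimann 2007). Our correctors are perturbed test functions (Kushner 1984). Lemma 3 is a form of results of Sontag (2002) and Amir et al. (2023).

### Conclusion

The curl that Tenka exhibited on HELIX occurs in a softmax attention head on almost every large training set. There, square-summable learning rates are necessary for convergence, although no gradient ever points along the valley.

Our genericity results assume squared loss, scalar outputs and $N>p^2+3p$, and they give no lower bound on $|\Omega|$. We verify identifiability only for one head; for deeper models it remains a hypothesis. We treat plain SGD with independent sampling, not reshuffling or coordinatewise adaptive methods. We report no experiments.

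## References

Amir, T.; Gortler, S.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural Injective Functions for Multisets, Measures and Graphs via a Finite Witness Theorem. *NeurIPS*.

Arditi, A.; Xie, W.; Bau, D.; and Ziyin, L. 2026. Learning the Identity: A Case Study of How SGD Selects among Functional Decompositions. arXiv:2610.00615.

Chaudhari, P.; and Soatto, S. 2018. Stochastic Gradient Descent Performs Variational Inference, Converges to Limit Cycles for Deep Networks. *ICLR*.

Dadok, J. 1985. Polar Coordinates Induced by Actions of Compact Lie Groups. *Trans. AMS*.

Damian, A.; Ma, T.; and Lee, J. 2021. Label Noise SGD Provably Prefers Flat Global Minimizers. *NeurIPS*.

Dereich, S.; and Kassing, S. 2021. Convergence of Stochastic Gradient Descent Schemes for Łojasiewicz-Landscapes. arXiv:2102.09385.

Filliger, R.; and Reimann, P. 2007. Brownian Gyrator: A Minimal Heat Engine on the Nanoscale. *Phys. Rev. Lett.*

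Guichardet, A. 1984. On Rotation and Vibration Motions of Molecules. *Ann. Inst. H. Poincaré*.

Katzenberger, G. 1991. Solutions of a Stochastic Differential Equation Forced onto a Manifold by a Large Drift. *Ann. Probab.*

Kunin, D.; et al. 2021a. Neural Mechanics: Symmetry and Broken Conservation Laws in Deep Learning Dynamics. arXiv:2012.04728.

Kunin, D.; et al. 2021b. The Limiting Dynamics of SGD. arXiv:2107.09133.

Kushner, H. 1984. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

Li, Z.; Wang, T.; and Arora, S. 2022. What Happens after SGD Reaches Zero Loss? A Mathematical Framework. *ICLR*. arXiv:2110.06914.

Montgomery, R. 1993. Gauge Theory of the Falling Cat. *Fields Inst. Commun.*

Pashakhanloo, F.; and Koulakov, A. 2023. Stochastic Gradient Descent-Induced Drift of Representation in a Two-Layer Neural Network. *ICML*.

Polyak, B.; and Juditsky, A. 1992. Acceleration of Stochastic Approximation by Averaging. *SIAM J. Control Optim.*

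Qin, S.; et al. 2023. Coordinated Drift of Receptive Fields in Hebbian/Anti-Hebbian Network Models during Noisy Representation Learning. *Nature Neuroscience*.

Shapere, A.; and Wilczek, F. 1989. Gauge Kinematics of Deformable Bodies. *Am. J. Phys.*

Sontag, E. 2002. For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification. *J. Nonlinear Sci.*

Tenka, S. A Perturbative Analysis of Stochastic Gradient Descent. Manuscript.

Ziyin, L.; Wang, M.; Li, H.; and Wu, L. 2024. Parameter Symmetry and Noise Equilibrium of Stochastic Gradient Descent. arXiv:2402.07193.

Ziyin, L.; Xu, Y.; and Chuang, I. 2025. Neural Thermodynamics: Entropic Forces in Deep and Universal Representation Learning. arXiv:2505.12387.

## Appendix: Mathematics of the theory

We analyze one step, prove the three theorems in order, and then derive the corollaries. The symbol $\Delta$ denotes a one-step increment, and $\mathbb E_t$ conditions on the past. Constants $c>0$ and those in $O(\cdot)$ depend on the landscape and on $\theta_\star$.

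We use the following **exit principle**. Suppose a process is bounded until it leaves a region, the exit step included. Suppose its conditional mean increments inside the region are at least $a_t-a_t'$, for deterministic $a_t,a_t'\ge0$ with $\sum a_t=\infty$ and $\sum a'_t<\infty$. Then it leaves almost surely. Indeed, optional stopping bounds the expected sum of the $a_t$ before the exit.

### One step in a moving frame

The map $(a,u)\mapsto e^a(\theta_\star+u)$ is a local diffeomorphism from $\mathfrak m\times V$ to $\mathbb R^p$. For small $u$ and $\eta$, define $(a,u')$ by
$$\theta_\star+u-\eta\nabla l_x(\theta_\star+u)=e^a(\theta_\star+u').$$
By equivariance, SGD near $\mathcal O$ takes the form $\theta_t=g_t(\theta_\star+u_t)$, with $g_{t+1}=g_te^{a}$ and $u_{t+1}=u'$. Here $|u_t|=\operatorname{dist}(\theta_t,\mathcal O)$, and $g_t\theta_\star$ is the nearest point of $\mathcal O$.

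Put $s=|u|+\sqrt\eta$. A polynomial in $(u,\eta)$ has *weight* $j$ if it is homogeneous of degree $j$ when $u$ counts once and $\eta$ twice. The operator
$$\mathcal Lq=-\langle Hu,\nabla_uq\rangle+\tfrac\eta2\operatorname{tr}(C\nabla_u^2q)$$
preserves weight. It acts entrywise on matrix-valued polynomials.

**Lemma 1.** *For some $\phi_3$ of weight three,*
$$a=-\eta F(u,\xi)+O(\eta s^2),\qquad u'-u=-\eta\xi+O(\eta s),$$
$$\mathbb E\,a=\eta\big(-F(u,Hu)+\phi_3\big)+O(\eta s^4).$$
*If $q$ has weight $j$, then $\Delta q=q(u',\eta)-q(u,\eta)$ is $O(\eta s^{j-1})$. Moreover, for some $\psi$ of weight $j+1$,*
$$\mathbb E\,\Delta q=\eta(\mathcal Lq+\psi)+O(\eta s^{j+2}).$$

*Proof.* Write $a=\eta\alpha_x(u,\eta)$ and $u'=u+\eta\nu_x(u,\eta)$. The functions $\alpha_x,\nu_x$ are smooth, uniformly in $x$. Since $\xi\in V$, we have $\alpha_x(0,\eta)=0$ and $\nu_x(0,\eta)=-\xi$.

At $\eta=0$, the pair $(\alpha,\nu)$ solves the linear equation $h=\alpha(\theta_\star+u)+\nu$, where $h=-\nabla l_x(\theta_\star+u)$. By (1), $\langle h,b\theta_\star\rangle=\langle u,bh\rangle$. Pairing the equation with $b\theta_\star$ thus gives
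$$\alpha=F(u,h)+O(|u|^2|h|),\qquad \nu=h+O(|u||h|).$$
This proves the pathwise estimates.

By linearity, the same display holds for the means, with $h=-\nabla l(\theta_\star+u)=-Hu+O(|u|^2)$. Therefore
$$\mathbb E\,\alpha_x=-F(u,Hu)+O(|u|^3+\eta|u|),\qquad \mathbb E\,\nu_x=-Hu+O(s^2).$$
Also $\mathbb E\,\nu_x\nu_x^\top=C+O(s)$. Taylor expansion of the smooth functions $\mathbb E\,\alpha_x$ and $\eta^{-1}\mathbb E[q(u+\eta\nu_x,\eta)-q(u,\eta)]$ gives the remaining claims. □

At a nonresonant point, set
$$q_2(u)=\frac12\sum_{i,j}\frac{h_i-h_j}{h_i+h_j}F(e_i,e_j)u_iu_j.$$
Then $\langle Hu,\nabla q_2\rangle=-F(u,Hu)$, and so
$$-F(u,Hu)+\mathcal Lq_2=\eta\Omega.\tag{3}$$

At a stable point, $\mathcal L$ is invertible in weight three, since it is triangular with eigenvalues $-h_i$ and $-(h_i+h_j+h_{j'})$. We may therefore add to $q_2$ a term of weight three to obtain $q$ with
$$\mathbb E[a+\Delta q]=\eta^2\Omega+O(\eta s^4).\tag{4}$$
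At a stable point, Lemma 1 also gives, for small $s$,
$$\mathbb E\,\Delta|u|^4\le-c\eta|u|^4+O(\eta^3).\tag{5}$$

**Lemma 2.** *At a stable point, let $Y_t=g_t\big(I+q(u_t,\eta_t)\big)e^{-\tau_t\Omega}$. Up to errors $O(\eta_t-\eta_{t+1})$,*
$$\mathbb E_t\Delta Y=O(\eta s^4),\qquad \Delta Y=-\eta\,g_t\tilde F(u,\xi)e^{-\tau_t\Omega}+O(\eta s^2),$$
*where $\tilde F(u,\xi)=\sum_{i,j}\frac{2h_i}{h_i+h_j}F(e_i,e_j)u_i\xi_j$.*

*Proof.* Replacing $\eta_{t+1}$ by $\eta_t$ inside $q$ costs the stated error. Since $a$ and $\Delta q$ are $O(\eta s)$,
$$e^a(I+q+\Delta q)e^{-\eta^2\Omega}-(I+q)=a+\Delta q-\eta^2\Omega+aq+O(\eta^2s^2).$$
The mean is $O(\eta s^4)$, by (4) and the bounds $\mathbb E\,a=O(\eta s^2)$ and $q=O(s^2)$. The leading pathwise term is $-\eta F(u,\xi)-\eta\nabla q_2(u)\xi$, which equals $-\eta\tilde F(u,\xi)$. □

### Proof of Theorem 1

*(a)* Cover $\mathcal O$ by finitely many open balls of small radius $\rho$ centered on it. By symmetry, it suffices to show that SGD cannot stay in the ball around $\theta_\star$ forever after a large deterministic time.

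Let $X_t=\langle g_t(I+q_2(u_t))\theta_\star,\Omega\theta_\star\rangle$. Lemma 1 and (3) give
$$\mathbb E_t\Delta X=\eta^2\langle g_t\Omega\theta_\star,\Omega\theta_\star\rangle+O(\eta s^3).$$
Because $\Omega$ commutes with $\mathcal K$, the vector $g\Omega\theta_\star$ is a continuous function of $g\theta_\star$. So for small $\rho$ and $\eta\le\rho^2$,
$$\mathbb E_t\Delta X\ge\tfrac12\eta^2|\Omega\theta_\star|^2-O(\rho)\,\eta|u|^2.$$
Nondegeneracy gives $|\nabla l|\ge c|u|$, whence $\mathbb E_t\Delta l\le-c\eta|u|^2+O(\eta^2)$. For a suitable constant $c_1$ and small $\rho$, the bounded process $X_t-c_1\rho\,l(\theta_t)$ therefore has mean increments at least $\frac14\eta_t^2|\Omega\theta_\star|^2$. The exit principle applies.

*(b)* Let $\varepsilon=|u_0|^4+\sum_{t<T}\eta_t^3$. We may assume that $\delta$ and $\varepsilon/\delta^4$ are below small constants. Then $\eta_0\le\varepsilon^{1/3}$ is much smaller than $\delta$. Let $\sigma$ be the smaller of $T$ and the first time that $|u_t|>\delta/4$. It suffices to treat finite $T$. Summing (5) gives
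$$\mathbb E|u_\sigma|^4+\mathbb E\sum_{t<\sigma}\eta_ts_t^4=O(\varepsilon).\tag{6}$$
So $|u_t|$ exceeds $\delta/4$ by time $T$ with probability $O(\varepsilon/\delta^4)$.

By Lemma 2, (6) and $\eta^2s^2\le\eta s^4$, the stopped process $Y_t-Y_0$ is a sum of three terms:

- a martingale of variance $O(\varepsilon)$;
- a drift of expected total variation $O(\varepsilon)$;
- an error of total variation $O(\eta_0)$.

Take $g_0=I$, and note that $q=O(\delta^2)$ before $\sigma$. The inequalities of Doob and Markov bound $\sup_t|(g_t-e^{\tau_t\Omega})\theta_\star|$ by $\delta/2$, outside an event of probability $O(\varepsilon/\delta^2)$.

*(c)* Start at any large deterministic time, and stop on leaving a fixed small neighborhood of $\mathcal O$. The same decomposition shows that the stopped $Y_t$ converges almost surely. On $\mathcal A$, some such process is never stopped, and $q(u_t,\eta_t)\to0$. So $g_te^{-\tau_t\Omega}$ converges in $\mathcal G$.

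*(d)* Let $\hat\theta_t=g_te^{-\tau_t\Omega}\theta_\star$. This is determined by $\theta_t$, because $\Omega$ commutes with $\mathcal K$. On $\mathcal A$ it eventually stays in one component $\mathcal O'$ of $\mathcal O$. Fix a nonempty open $\mathcal U\subseteq\mathcal O'$. We first show that $\hat\theta_t$ visits $\mathcal U$ infinitely often.

Choose a smooth $\chi:\mathbb R^p\to\mathbb R$ whose restriction to $\mathcal O'$ has all its critical points in $\mathcal U$. To obtain one, move the critical points of a Morse function into $\mathcal U$ by a diffeomorphism. Put $Z_t=\chi(Y_t\theta_\star)$. By Lemma 2, up to errors $O(\eta_t-\eta_{t+1})$,
$$\mathbb E_t\Delta Z=O(\eta s^4),\qquad \Delta Z=\eta\,w_t(\tilde F(u,\xi))+O(\eta s^2),$$
where $w_t(b)=-\langle\nabla\chi(\hat\theta_t),g_tbe^{-\tau_t\Omega}\theta_\star\rangle$ for $b\in\mathfrak m$. The vectors $g_tbe^{-\tau_t\Omega}\theta_\star$ fill the tangent space at $\hat\theta_t$. By compactness, $|w_t|\ge c$ whenever $\hat\theta_t\notin\mathcal U$.

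Define
$$Q_w(u)=\mathbb E\,w(\tilde F(u,\xi))^2,\qquad R_w(u)=\int_0^\infty Q_w(e^{-rH}u)\,dr,\qquad D_w=\mathbb E\,R_w(\xi).$$
Then $\mathcal LR_w=-Q_w+\eta D_w$. If $D_w=0$, then $w\circ\tilde F$ vanishes on the range of $C$. That range has a basis of eigenvectors of $H$, so $w\circ F$ vanishes on it too. Since $\theta_\star$ is stirred, $w=0$. Hence $D_w\ge c|w|^2$.

Consider
$$\Phi_t=e^{\mu Z_t}\Big(1+\tfrac12\mu^2\eta_tR_{w_t}(u_t)-c_1\mu|u_t|^4\Big).$$
Both correction terms have weight four, and $Z$ and $w$ change by $O(\eta s)$ per step, apart from the summable errors. So the variation of the corrections' coefficients contributes $O(\eta s^5)$. The terms in $Q_w$ cancel, and (5) gives
$$\mathbb E_t\Delta\Phi\ge\eta e^{\mu Z}\Big[\tfrac12\mu^2\eta^2D_w+cc_1\mu|u|^4-O(\mu s^4+c_1\mu\eta^2)\Big]-O_{\mu,c_1}\big(\eta s^5+\eta_t-\eta_{t+1}\big).$$
Choose $c_1$ large and then $\mu$ large, so that the bracket is at least $s^4$ when $\hat\theta_t\notin\mathcal U$. For small $s$, the right side is then at least $c\eta_t^3-O(\eta_t-\eta_{t+1})$. The exit principle proves that $\hat\theta_t$ visits $\mathcal U$ infinitely often.

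Now fix $\delta>0$. By almost periodicity, there is $S$ such that every interval of length $S$ contains a $\tau$ with $|e^{\tau\Omega}\theta_\star-\theta_\star|<\delta$. At a late visit time $t$, apply (b) to the window over which $\tau$ grows by $S$. Its $\varepsilon$ is at most $|u_t|^4+(S+1)\eta_t$, which tends to zero. So with conditional probability at least $1/2$, SGD later comes within $3\delta$ of $\hat\theta_t\in\mathcal U$. By Lévy's zero–one law, it comes within $3\delta$ of $\mathcal U$ infinitely often. Countably many choices of $\mathcal U$ and $\delta$ finish the proof. □

### Proof of Theorem 2

**Lemma 3.** *Let $\phi(\zeta,z)$ be analytic on $\mathbb R^{n_1}\times\mathbb R^{n_2}$, and let $N>n_1$. For almost every $(z_1,\dots,z_N)$, every $\zeta$ with $\phi(\zeta,z_1)=\dots=\phi(\zeta,z_N)=0$ has $\phi(\zeta,\cdot)\equiv0$.*

*Proof.* Suppose $\phi(\zeta,\cdot)\not\equiv0$ vanishes at each $z_n$. At each $z_n$, some $z$-derivative of $\phi$, possibly of order zero, vanishes and has nonzero $z$-gradient. So $(\zeta,z_1,\dots,z_N)$ lies on one of countably many manifolds of dimension $n_1+Nn_2-N<Nn_2$. Their projections to $(z_1,\dots,z_N)$ are null. □

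The next lemma treats (2) as a function $\Omega(H,C)$ of symmetric operators on $V$. It is linear in $C$. We call an operator nonresonant if no two of its eigenvalues, equal or not, sum to zero.

**Lemma 4.** *Let $\gamma_1,\gamma_2\in V$ and $b\in\mathfrak m$ satisfy $\langle\gamma_1,\gamma_2\rangle\langle\gamma_1,b\gamma_2\rangle\ne0$. Let $\Pi$ project $V$ orthogonally onto $\{\gamma_1,\gamma_2\}^\perp$. Suppose that $H_0$ and its compression to the range of $\Pi$ are nonresonant. Put $H_1=\gamma_1\gamma_1^\top-\gamma_2\gamma_2^\top$. Then for some $\kappa$, the operator $H_0+\kappa H_1$ is nonresonant and $\Omega(H_0+\kappa H_1,\gamma_1\gamma_1^\top)\ne0$.*

*Proof.* Resonance means that the polynomial $P(H)=\prod_{i\le j}(h_i+h_j)$ vanishes. So all but finitely many $\kappa$ are nonresonant. Suppose $\Omega$ vanishes for all of them.

Compress $b$ to $V$. In an eigenbasis of $H_0+\kappa H_1$, set $(M_\kappa)_{ij}=2h_jb_{ij}/(h_i+h_j)$. Then $(H_0+\kappa H_1)M_\kappa$ is antisymmetric and $M_\kappa-M_\kappa^\top=2b$. By (2), $\langle\Omega\theta_\star,b\theta_\star\rangle=-\frac12\gamma_1^\top M_\kappa\gamma_1$, so $\gamma_1^\top M_\kappa\gamma_1=0$.

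Along some sequence $\kappa\to\infty$, the pair $(M_\kappa,1)/(1+|M_\kappa|)$ converges to a nonzero pair $(M,\beta)$. Using $\Pi H_1=0$, we obtain
$$H_1M\ \text{and}\ \Pi H_0M\Pi\ \text{are antisymmetric},\qquad M-M^\top=2\beta b,\qquad\gamma_1^\top M\gamma_1=0.$$

The vectors $\gamma_1,\gamma_2$ are independent, and their span contains the range of $H_1M$. So $H_1M=\omega(\gamma_1\gamma_2^\top-\gamma_2\gamma_1^\top)$ for some $\omega$. That is, $M^\top\gamma_1=\omega\gamma_2$ and $M^\top\gamma_2=\omega\gamma_1$. Now $0=\gamma_1^\top M\gamma_1=\omega\langle\gamma_1,\gamma_2\rangle$ forces $\omega=0$.

Next, $2\beta\langle\gamma_1,b\gamma_2\rangle=\gamma_1^\top(M-M^\top)\gamma_2=0$ forces $\beta=0$. So $M$ is symmetric and $M=\Pi M\Pi$. Finally $(\Pi H_0\Pi)M+M(\Pi H_0\Pi)=0$, and nonresonance forces $M=0$. This contradicts $(M,\beta)\ne0$. □

We now prove Theorem 2, in a form that also serves for saddles.

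*Step 1: varying $H$ and $C$ at a fixed critical point.* With $r=f_\theta(x)-y$, define
$$S_\theta(x,y)=\big(r\gamma,\ \gamma\gamma^\top+r\nabla_\theta^2f_\theta(x),\ r^2\gamma\gamma^\top\big).$$
This takes values in a space of dimension $p^2+2p$. At a critical point, its training average is $(-\lambda\theta,\ H-\lambda I,\ C+\lambda^2\theta\theta^\top)$.

Apply Lemma 3 to $|\nabla_{x,y}\langle\zeta,S_\theta(x,y)\rangle|^2$, with the $p^2+3p$ parameters $(\theta,\zeta)$. Call a training set *good* if it satisfies the conclusion. At a good training set, for every $\theta$, the averaging map $z\mapsto\frac1N\sum_nS_\theta(z_n)$ is a submersion into the affine hull of the values of $S_\theta$. Indeed, any $\zeta$ that annihilates its differential makes $\langle\zeta,S_\theta\rangle$ constant.

Comparing two inputs with $r=0$ shows that this affine hull has the directions
$$\big(0,\ \gamma(x)\gamma(x)^\top-\gamma(x')\gamma(x')^\top,\ 0\big).$$
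A second difference in $r$ gives the directions $(0,0,\gamma(x)\gamma(x)^\top)$. At a critical point $\theta_\star$, define
$$\mathcal H=H+\operatorname{span}\{\gamma(x)\gamma(x)^\top-\gamma(x')\gamma(x')^\top\},\qquad\mathcal C=C+\operatorname{span}\{\gamma(x)\gamma(x)^\top\}.$$
We conclude that nearby training sets, with $\theta_\star$ still critical, realize a neighborhood of $(H,C)$ in $\mathcal H\times\mathcal C$.

*Step 2: a nonzero polynomial.* Let $\theta_\star$ be twisted. The vectors $\gamma(x)$ lie in $V$ and are fixed by $\mathcal K$, so we may take the twisting $b$ in $\mathfrak m$. The analytic functions $\langle\gamma(x),\gamma(x')\rangle$ and $\langle\gamma(x),b\gamma(x')\rangle$ are not identically zero, so neither is their product. This supplies $\gamma_1,\gamma_2$ for Lemma 4. Assume:

$(\ast)$ some $H_0\in\mathcal H$ meets the hypotheses of Lemma 4.

At a stable point, $H_0=H$ does. Now $P(H)$ is the determinant of $\Sigma\mapsto H\Sigma+\Sigma H$ on symmetric operators. By Cramer's rule, $P(H)\Omega(H,C)$ is a polynomial. So the polynomial $P^2\Omega$ is nonzero exactly where $H$ is nonresonant and $\Omega\ne0$. By Lemma 4, it does not vanish identically on $\mathcal H\times\mathcal C$. It therefore does not vanish identically on the neighborhood from Step 1.

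*Step 3: from one point to almost all training sets.* Let $\theta_\star$ be a nondegenerate twisted critical point of a good $z_0$, satisfying $(\ast)$. For $z$ near $z_0$, the implicit function theorem gives a unique nearby critical point $\theta(z)\in\theta_\star+V$, analytic in $z$. Every nearby critical point lies on its orbit. By uniqueness, $\mathcal K$ fixes $\theta(z)$, so the orbit's dimension is locally constant. Hence $V$, $F$ and $P^2\Omega$ vary analytically with $z$.

By Step 2, $P^2\Omega$ is not identically zero in $z$, so its zero set is null. Countably many such neighborhoods cover all the pairs $(z_0,\theta_\star)$ in question. Thus, for almost every training set, every nondegenerate twisted critical point satisfying $(\ast)$ is nonresonant and has $\Omega\ne0$. □

### Proof of Theorem 3

We suppress the index of the factor. With several factors, the manifolds below are products, the subspaces are direct sums, and the singular values are pooled.

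*Step 1: critical points.* Let $\mathcal R(W,v)$ be the data term of $l$, and let $\Gamma=\nabla_W\mathcal R$. Criticality gives $\lambda A=-B\Gamma^\top$ and $\lambda B=-A\Gamma$, so $AA^\top=BB^\top$. Let $r=\operatorname{rank}W$. After orthogonal changes of basis in $\mathbb R^k$ and in the two copies of $\mathbb R^d$, we have that $A=B$ is diagonal with positive entries $d_1,\dots,d_r$ followed by zeros, and
$$\Gamma=\operatorname{diag}(-\lambda I_r,\Gamma_\perp).$$

*Step 2: generic labels.* Apply Lemma 3 to the directional derivatives of $\varphi$. The point and the direction together make fewer than $N$ parameters. So for almost all inputs, the $N$ training gradients of $\varphi$ span at every identifiable point. Fix such inputs. At each identifiable point, $y\mapsto\nabla\mathcal R(W,v)$ is then an affine surjection.

Let $\mathcal M_r$ be the manifold of identifiable $(W,v)$ with $\operatorname{rank}W=r$. On it, consider the smooth function
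$$\Psi=\mathcal R+\lambda\|W\|_*+\tfrac\lambda2|v|^2,$$
where $\|\cdot\|_*$ is the nuclear norm. It equals $l$ whenever $AA^\top=BB^\top$. By surjectivity, the pairs consisting of a label vector $y$ and a critical point of $\Psi$ form a manifold of dimension $N$. By Sard's theorem, $\Psi$ is a Morse function for almost every $y$.

On that manifold, with $(W,v)$ fixed, $\Gamma_\perp$ is still an affine surjection of $y$. So outside a null subset, its singular values satisfy
$$\sigma_i\ne3\lambda,\qquad\sigma_i\pm\sigma_j\ne2\lambda\qquad\text{for all }i,j.\tag{7}$$
This null subset projects to a null set of labels. We discard both null sets, for every $r$.

*Step 3: the hessian.* The hessian splits between the last $k-r$ rows of $(A,B)$ and the remaining coordinates. Each of those last rows contributes the eigenvalues $\lambda\pm\sigma_i(\Gamma)$. These are $0$ and $2\lambda$, each $r$ times, together with $\lambda\pm\sigma_i(\Gamma_\perp)$.

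By identifiability, the gradients $\gamma(x)$ span
$$\mathcal S=\{(BE^\top,AE,e):E\in\mathbb R^{d\times d},\ e\text{ arbitrary}\}.$$
Among the remaining coordinates, the orthogonal complement of $\mathcal S$ consists of the vectors $(M^\top A,-MB,0)$ with $M\in\mathbb R^{r\times r}$. Antisymmetric $M$ give rotations, which $H$ kills.

For symmetric $M$, let $J\theta=(MA,-MB,0)$. The flow of $J$ preserves $W$, so $\langle\nabla l,J\theta\rangle=\lambda\langle\theta,J\theta\rangle$. Differentiating gives $HJ\theta_\star=2\lambda J\theta_\star$.

So $\mathcal S$ is $H$-invariant. The vectors $J\theta_\star$ are the normals to the manifold $\{AA^\top=BB^\top\}$ of $r$-row factors. Hence $\mathcal S$ is tangent to this manifold, and it maps isomorphically onto the tangent space of $\mathcal M_r$. On $\mathcal S$, then, $H$ is the pullback of the nondegenerate hessian of $\Psi$.

The kernel of the full hessian thus has dimension $\binom r2+r(k-r)=\dim\mathcal O$. Every identifiable critical point is therefore nondegenerate, and every identifiable local minimum is stable. By (7), $H$ is nonresonant on $V\cap\mathcal S^\perp$.

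*Step 4: twist.* For distinct $i,j\le r$, let $u,u'\in\mathcal S$ come from $e=0$ and the matrix units $E_{ii},E_{ij}$. Then
$$\langle u,bu'\rangle=d_id_j\,b_{ij}.\tag{8}$$
So the point is twisted if $r\ge2$, and Theorem 2 gives $\Omega\neq0$ at local minima. If $r\le1$, conjugation by $\operatorname{diag}(I_r,-I_{k-r})\in\mathcal K$ negates $\mathfrak m$, so $\Omega=0$.

If $r=k$, then (8) shows that the values of $F$ on $\mathcal S$ span $\mathfrak m$. The range of $C$ lies in $\mathcal S$, and $\det(C|_{\mathcal S})$ is analytic along the branch $\theta(z)$. It is not identically zero, because Step 1 of the previous proof realizes $C+\epsilon\sum_n\gamma(x_n)\gamma(x_n)^\top$ for small $\epsilon>0$. The covering argument then shows that the range of $C$ equals $\mathcal S$ for almost every training set. This proves (a).

For (b), the input with $\gamma=0$ puts $H_0=H+\kappa'\sum_n\gamma(x_n)\gamma(x_n)^\top$ in $\mathcal H$. For large $\kappa'$, its eigenvalues on $\mathcal S$ exceed the moduli of its eigenvalues on $V\cap\mathcal S^\perp$. The same holds for its compression to any subspace of $\mathcal S$. So $(\ast)$ holds, and Step 3 of the previous proof applies. □

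### Proofs of corollaries

**Corollary 1.** The normal space consists of the matrices $[S\ \,Z]$ with $S$ symmetric. Expansion gives
$$l(U_\star+[S\ \,Z])=l(U_\star)+2\sum_{i,j\le k}s_iS_{ij}^2+\frac12\sum_{i\le k<a}(s_i-s_a)Z_{ia}^2+O(|S|^3+|Z|^3).$$
So $U_\star$ is stable. The noise has no $S$-component, and its $Z_{ia}$-component is $-x_ix_a$. For $b=E_{ij}-E_{ji}$, we have $\langle\Omega U_\star,bU_\star\rangle=2\Omega_{ij}$. Substitute in (2) and apply Theorem 1(b). The four-point example has $(s_1,s_2,s_3)=(4,1,\frac12)$ and $\mathbb E[x_1x_2x_3^2]=1$. □

**Corollary 2.** Take $x^1=x+x'$ and all other tokens equal to $x$. Then
$$f=\langle v,x\rangle+\langle v,x'\rangle\,\varsigma(x^\top Wx'),\qquad\varsigma(t)=\frac{e^t}{e^t+L-1}.$$
Suppose the derivative of $f$ in a direction $(E,e)$ vanishes identically. Taking $x'=0$ gives $e=0$, and then $v\ne0$ gives $E=0$. So every weight with $v\ne0$ is identifiable. A critical point with $v=0$ has $\Gamma=0$, and hence $A=B=0$. The zero input has $\gamma=0$. Theorem 3 therefore covers every critical point of rank at least two.

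These critical points form isolated orbits, and so there are countably many. Theorem 1(a) excludes convergence to each of them. Near a noncritical point, $\mathbb E_t\Delta l\le-c\eta_t$ for large $t$, so the exit principle excludes convergence there too. This proves (a).

Part (b) follows from Theorem 1(c,d). When $\tau_t\to\infty$ with vanishing increments, the limit set of $e^{\tau_t\Omega}\theta_\star$ is the orbit of $\theta_\star$ under the torus $\overline{\{e^{\tau\Omega}\}}$. This orbit is itself a torus, of positive dimension since $\Omega\theta_\star\ne0$.

For the last claim, label the inputs by a teacher $\theta^\circ$ with rank $k$ and $v\ne0$. By the displayed formula and Lemma 3, for almost all inputs the labels determine $(W,v)$. Global minimizers have norm at most $|\theta^\circ|$ and data term at most $\lambda|\theta^\circ|^2/2$. So their $(W,v)$ tends to the teacher's as $\lambda\to0$, and their rank is eventually $k$. For fixed $\lambda$, compactness shows that this persists under small changes of the training set. □

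**Corollary 3.** By Theorem 1(c), $\bar\theta_T=g\frac1T\sum_{t<T}e^{\tau_t\Omega}\theta_\star+o(1)$.

If $a=1/2$, then $\tau_t-\tau_T=c^2\log(t/T)+o(1)$ for large $t\le T$. The average of the matrices is therefore
$$e^{\tau_T\Omega}\int_0^1e^{c^2\Omega\log r}\,dr+o(1)=e^{\tau_T\Omega}(I+c^2\Omega)^{-1}+o(1).$$

If $a<1/2$, then $\eta_t^2\downarrow0$ and $t\eta_t^2\to\infty$. Fejér's equidistribution theorem says that a sequence whose increments have these two properties satisfies $\frac1T\sum_{t<T}e^{i\omega\tau_t}\to0$ for every real $\omega\ne0$. So only the component in $\ker\Omega$ survives.

In both cases the norm strictly decreases, because $\Omega$ is antisymmetric and $\Omega\theta_\star\ne0$. □
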